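# Superlinear Speedup of Stochastic Dual Newton Ascent Beyond Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We improve the complexity bound of Qu, Richtárik, Takáč and Fercoq for *Stochastic Dual Newton Ascent (SDNA)*. For non-quadratic losses, their rate is at most proportional to the regularization parameter $\lambda$, however large the minibatch. We prove an explicit rate for all smooth convex losses which is never worse, and which grows *superlinearly*, even exponentially, with the minibatch size when the *average* loss has curvature. Once the minibatch exceeds a threshold logarithmic in $1/\lambda$, a constant number of passes over the data halves the expected dual error. For Lipschitz losses, curvature near the solution suffices for this rate to hold globally, which covers logistic regression on arbitrary data. We also determine the exact worst-case contraction factor of the underlying proximal method, and show that the known rate for quadratics does not extend to all losses.

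## 1 Introduction

Regularized empirical risk minimization (ERM) with many examples is usually solved by methods which read a few examples at a time. These include i) primal variance-reduced methods such as SVRG (Johnson & Zhang, 2013), ii) dual coordinate methods such as SDCA (Shalev-Shwartz & Zhang, 2013), and iii) their accelerated variants (Shalev-Shwartz & Zhang, 2016). Primal methods profit automatically from strong convexity supplied by the data, and primal Newton-type methods can remove much of the dependence on conditioning (Marteau-Ferey et al., 2019; Dereziński, 2022). For dual methods this is difficult, as Wang & Xiao (2017) point out. The usual bounds on their number of passes grow like $1/\lambda$, or $1/\sqrt\lambda$ with acceleration.

SDNA (Qu et al., 2015) maximizes the dual over a random block of $\tau$ out of $n$ coordinates. For quadratic problems its rate is a spectral quantity $\sigma_1$, which is now well understood. It improves rapidly with $\tau$ when the spectrum decays, under determinantal sampling (Mutný et al., 2020; Rodomanov & Kropotov, 2020) and for related sketches (Dereziński & Rebrova, 2024). Gower et al. (2019) extend it to relatively smooth and relatively convex objectives, a class which excludes the duals of the logistic and squared hinge losses.

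For general smooth losses, the main theorem of Qu et al. (their Theorem 4) gives a much weaker rate. They suggest that the gap between their proximal and smooth rates comes from the analysis and not from the method. Later global linear rates for proximal block Newton methods still contain a condition number of the same kind (Doikov & Richtárik, 2018; Hanzely et al., 2020) or an abstract decomposition constant (Jiang et al., 2025). Hanzely et al. recover $\sigma_1$, but only locally and without a nonsmooth term.

### 1.1 Contributions

Our main result (Theorem 3) is **a new global rate for SDNA with arbitrary smooth convex losses**. It is given by a scalar recursion involving any lower bound $\mathbf H\succeq0$ on the curvature of the average loss. The choice $\mathbf H=0$ is always allowed and already matches or beats the earlier theorem. Individual losses may be flat, and the method does not need to know $\mathbf H$. The rate is at least $(\tau-\tau_0)/n$, and for $\mathbf H\succ0$ the threshold $\tau_0$ grows only like $\log(1/\lambda)$. In this regime **the factor $1/\lambda$ disappears from the number of passes**.

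With importance sampling, the minibatch size needed for a given rate is controlled by a **log-determinant** (Theorem 4). This extends the spectral speedups known for quadratics to non-quadratic losses. For Lipschitz losses, **curvature near the solution gives a global rate** (Theorem 5). For logistic regression no curvature assumption remains (Corollary 1).

In Section 2 we find **the exact worst-case contraction factor** of the proximal method, for every quadratic smooth part and every sampling. This answers the question raised by Qu et al. Their proximal rate can be improved by an unbounded factor, but **it cannot be raised to $\sigma_1$**.

Our bounds count iterations and passes, with the block subproblem solved exactly. We make no claim about arithmetic cost relative to primal methods.

### 1.2 Notation

**Vectors.** We write $\mathbf 1$ for the vector of ones, $\mathbf 1_S$ for the indicator of $S\subseteq[n]$, and $x\circ y$ for the entrywise product.

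**Matrices.** $\mathbf D(x)$ is the diagonal matrix with diagonal $x$, and $\|x\|_{\mathbf M}^2=x^\top\mathbf Mx$. The matrix $\mathbf M_S$ agrees with $\mathbf M$ on $S\times S$ and is zero elsewhere. We obtain $(\mathbf M_S)^{-1}$ by inverting this block in place.

**Samplings.** The sets $S_0,S_1,\dots$ are independent copies of a random set $\hat S\subseteq[n]$ with $p_i:=\mathbf{Prob}(i\in\hat S)>0$. The sampling is *uniform* if all $p_i$ are equal. It is *$\tau$-nice* if $\hat S$ is a uniformly random set of size $\tau$, and we then write $\eta:=\tau/n$. It is *independent* if the events $\{i\in\hat S\}$ are independent.

## 2 Minimization of a Composite Function

Consider the problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+\sum_{i=1}^n\psi_i(x_i),$$
with proper closed convex $\psi_i$ and finite optimal value $F^*$.

**Assumption 1.** There are matrices $0\preceq\mathbf G\preceq\mathbf M$ such that, for all $x,h$,
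$$\tfrac12\|h\|_{\mathbf G}^2\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\tfrac12\|h\|_{\mathbf M}^2.$$

Starting from $x^0\in\operatorname{dom}F$, Algorithm 1 of Qu et al. sets $x^{k+1}=x^k+h^k$, where
$$h^k\in\arg\min_{\operatorname{supp}h\subseteq S_k}\ \langle\nabla f(x^k),h\rangle+\tfrac12\|h\|_{\mathbf M}^2+\sum_i\psi_i(x_i^k+h_i).\tag{1}$$
We assume that these minima are attained. Any strong convexity of the $\psi_i$ can be moved into $f$, $\mathbf M$ and $\mathbf G$ without changing the iterates, and we suppose this has been done.

### 2.1 The exact rate

A *profile* is a random vector $t\in[0,1]^n$ which is a function of $\hat S$ and vanishes outside $\hat S$. Let $\sigma_\star=\sigma_\star(\mathbf M,\mathbf G)$ be the largest $\sigma$ such that every $z\in\mathbb R^n$ admits a profile with
$$\mathbb E[t]=\sigma\mathbf 1,\qquad\mathbb E\|t\circ z\|_{\mathbf M}^2\le\sigma\|z\|_{\mathbf G}^2.\tag{2}$$
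The profiles form a compact convex set, so the maximum exists. Condition (2) is a stable decomposition in the sense of subspace correction theory (see Jiang et al., 2025). The second part of the next theorem shows that this particular form is also necessary.

**Theorem 1.** *Under Assumption 1, the iterates (1) satisfy*
$$\mathbb E[F(x^{k+1})-F^*\mid x^k]\le(1-\sigma_\star)(F(x^k)-F^*).$$
*If $f=\frac12\|\cdot\|_{\mathbf M}^2$ and $\mathbf G=\mathbf M$, no larger constant is valid for all $\psi_1,\dots,\psi_n$ and $x^0$.*

The proof is in Section 2.4.

### 2.2 Comparison with earlier rates

For $\mathbf G\succ0$, Qu et al. define
$$\sigma_1=\lambda_{\min}\big(\mathbf G^{1/2}\,\mathbb E[(\mathbf M_{\hat S})^{-1}]\,\mathbf G^{1/2}\big),\qquad\sigma_2=\lambda_{\min}\big(\mathbf G^{1/2}\mathbf D(p)\,\mathbb E[\mathbf M_{\hat S}]^{-1}\mathbf D(p)\mathbf G^{1/2}\big).$$
They prove the rate $\sigma_1$ when $\psi_i\equiv0$. For general $\psi_i$ and uniform samplings they prove the rate $\sigma_1^{prox}=\min\{\min_ip_i,\sigma_2\}$.

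**Proposition 1.** *If $\mathbf G\succ0$, then $\sigma_1^{prox}\le\sigma_\star\le\sigma_1$ for every sampling.*

*Proof.* For $\sigma=\sigma_1^{prox}$, the vector $t=\sigma\mathbf D(p)^{-1}\mathbf 1_{\hat S}$ is a profile with mean $\sigma\mathbf 1$ and $\mathbb E\|t\circ z\|_{\mathbf M}^2\le(\sigma^2/\sigma_2)\|z\|_{\mathbf G}^2$. This proves the first inequality.

For the second, let $t$ satisfy (2) with $\sigma=\sigma_\star$ and $z=\mathbf G^{-1}u$. Since $t\circ z$ is supported on $\hat S$,
$$\mathbb E[u^\top(\mathbf M_{\hat S})^{-1}u]\ge\mathbb E\big[2\langle u,t\circ z\rangle-\|t\circ z\|_{\mathbf M}^2\big]\ge\sigma_\star u^\top\mathbf G^{-1}u.\qquad\square$$

The earlier rate thus corresponds to using one profile for all $z$. Adapting the profile to $z$ can remove the condition number.

**Theorem 2.** *Let $\mathbf G=\mathbf M=\mathbf Y^\top\mathbf Y+\mathbf D(\xi)$, where $\mathbf Y\in\mathbb R^{m\times n}$ and $\xi\ge0$. Then*
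$$\sigma_\star\ge\pi_{m+1}:=\min_{|T|\le m+1}\mathbf{Prob}(T\subseteq\hat S).$$

*Proof.* We use a conformal decomposition, a device familiar from linearly constrained coordinate descent (Necoara & Patrascu, 2014; Ramesh et al., 2023). We may assume $\pi:=\pi_{m+1}>0$. Fix $z$. The polytope
$$\{y\ge0:\ \mathbf Y(y\circ z)=\mathbf Yz,\ \mathbf 1^\top y=n\}$$
contains $\mathbf 1$, and each of its vertices has at most $m+1$ nonzero entries. Write $\mathbf 1=\sum_lc_ly^l$ as a convex combination of vertices with supports $T_l$, and set
$$\zeta_l=\frac{\pi\,c_l\,1\{T_l\subseteq\hat S\}}{\mathbf{Prob}(T_l\subseteq\hat S)}\in[0,c_l],\qquad t=\sum_l\zeta_ly^l.$$
Then $t$ is a profile and $\mathbf Y(t\circ z)=(\sum_l\zeta_l)\mathbf Yz$. The variables $t_i$ and $\sum_l\zeta_l$ lie in $[0,1]$ and have mean $\pi$, so their second moments are at most $\pi$. This gives (2). $\square$

For $\tau$-nice sampling with $m<\tau<n$, we have $\pi_{m+1}=\binom{\tau}{m+1}/\binom n{m+1}>0$. In contrast, if $\mathbf Y$ has no zero column, then $\sigma_1^{prox}\to0$ as $\xi\to0$.

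### 2.3 Example

We show that (1) can be much slower than $\sigma_1$ predicts. Take the $\tau$-nice sampling with $\tau\ge2$ and $\eta<1/8$. Let $f=\frac12\|\cdot\|^2_{\mathbf M}$ with $\mathbf G=\mathbf M=\mathbf 1\mathbf 1^\top+\eta\mathbf I$, and put $q=\frac{\tau(\tau-1)}{n(n-1)}\le\eta^2$.

Here $(\mathbf M_S)^{-1}=\eta^{-1}\big(\mathbf I_S-\mathbf 1_S\mathbf 1_S^\top/(\eta+\tau)\big)$. The matrix $\mathbb E[(\mathbf M_{\hat S})^{-1}]\mathbf M$ therefore has eigenvalue $\eta-\frac{\eta-q}{\eta+\tau}$ on $\mathbf 1^\perp$ and eigenvalue $\eta\frac{\eta+n}{\eta+\tau}$ on $\mathbf 1$. Hence $\sigma_1\ge\eta/2$.

Now let $\psi_1=\psi_2=0$, let the other $\psi_i$ be the indicator of $\{0\}$, and start at $x^0=(1,-1,0,\dots,0)$. Then $F^*=0$. Consider $\delta=x_1-x_2$.

- If only the first of the two free coordinates is sampled, $\delta$ becomes $-\frac{2+\eta}{1+\eta}x_2$.
- If only the second is sampled, $\delta$ becomes $\frac{2+\eta}{1+\eta}x_1$.
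- If both are sampled, $\delta$ becomes $0$.

These events have probabilities $\eta-q$, $\eta-q$ and $q$. Each step thus multiplies $\mathbb E[\delta]$ by $1-q-(\eta-q)\frac\eta{1+\eta}\ge1-2\eta^2$. Since $F\ge\eta\delta^2/4$, with equality at $x^0$, Jensen's inequality gives
$$\mathbb E[F(x^k)]\ge(1-4\eta^2)^kF(x^0).$$
So **no bound of the form $C(1-\sigma_1)^k$ holds**. The true rate is smaller than $\sigma_1$ by a factor of at least $n/(8\tau)$.

### 2.4 Proof of Theorem 1

Let $x=x^k$, $y\in\operatorname{dom}F$ and $z=y-x$. Take $t$ as in (2) with $\sigma=\sigma_\star$. The vector $h=t\circ z$ is feasible in (1), so convexity of the $\psi_i$ gives
$$F(x^{k+1})\le F(x)+\sum_it_i\big(\nabla_if(x)z_i+\psi_i(y_i)-\psi_i(x_i)\big)+\tfrac12\|t\circ z\|_{\mathbf M}^2.$$
By (2) and Assumption 1, the expectation of the right side is at most $F(x)+\sigma_\star(F(y)-F(x))$. Taking the infimum over $y$ proves the first claim.

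Conversely, suppose that $\sigma\ge0$ is valid for all $\psi_i$ and $x^0$. Fix $z$ with no zero entry, and fix $\beta\in\mathbb R^n$. Let $\psi_i(yz_i)=-\beta_iy$ for $y\in[0,1]$ and $\psi_i=+\infty$ elsewhere, and let $x^0=0$. Then, minimizing over profiles,
$$\min_t\mathbb E\big[\tfrac12\|t\circ z\|_{\mathbf M}^2-\langle\beta,t\rangle\big]=\mathbb E[F(x^1)]\le\sigma F^*\le\sigma F(z).$$
As $\beta$ was arbitrary,
$$\sup_\beta\min_t\Big\{\tfrac12\mathbb E\|t\circ z\|_{\mathbf M}^2+\langle\beta,\sigma\mathbf 1-\mathbb E[t]\rangle\Big\}\le\tfrac\sigma2\|z\|_{\mathbf M}^2.$$
The expression in braces is affine in $\beta$, and continuous and convex on the compact convex set of profiles. By the minimax theorem, a single profile satisfies the bound for all $\beta$. This profile satisfies (2). Vectors $z$ with zero entries follow by taking limits and using compactness. Hence $\sigma\le\sigma_\star$. $\square$

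## 3 Empirical Risk Minimization

Let $\mathbf A=(a_1,\dots,a_n)\in\mathbb R^{d\times n}$ be nonzero. Let $g:\mathbb R^d\to\mathbb R$ be 1-strongly convex, and let each $\phi_i:\mathbb R\to\mathbb R$ be convex and $1/\gamma$-smooth. The primal and dual objectives are
$$P(w)=\bar\phi(w)+\lambda g(w),\qquad\bar\phi(w):=\frac1n\sum_i\phi_i(a_i^\top w),$$
$$D(\alpha)=-\frac1n\sum_i\phi_i^*(-\alpha_i)-\lambda g^*\Big(\frac{\mathbf A\alpha}{\lambda n}\Big),$$
with solutions $w^*$ and $\alpha^*$. We write
$$R=\max_i\|a_i\|,\qquad\mathbf C=\frac{\mathbf A\mathbf A^\top}{\gamma n},\qquad\Lambda=\lambda_{\max}(\mathbf C),\qquad\mathbf K=\gamma\mathbf I+\frac{\mathbf A^\top\mathbf A}{\lambda n}.$$

### 3.1 New rates for SDNA

From any $\alpha^0$ with $D(\alpha^0)$ finite, SDNA iterates
$$w^k=\nabla g^*\Big(\frac{\mathbf A\alpha^k}{\lambda n}\Big),\qquad\alpha^{k+1}=\arg\max\{D(\alpha):\ \alpha_i=\alpha_i^k\text{ for }i\notin S_k\}.\tag{3}$$
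For $g=\frac12\|\cdot\|^2$ this is exactly Algorithm 3 of Qu et al. For other regularizers they replace $g^*$ in the step by a quadratic upper bound. We keep the exact step, for a reason given in Section 3.3.

We say that SDNA *has rate $\sigma$* if, for all $\alpha^0$ and $k\ge0$,
$$\mathbb E[P(w^k)-D(\alpha^k)]\le\Big(1+\frac\Lambda\lambda\Big)(1-\sigma)^k\big(D(\alpha^*)-D(\alpha^0)\big),\tag{4}$$
and $\mathbb E[D(\alpha^*)-D(\alpha^k)]$ obeys the same bound without the factor $1+\Lambda/\lambda$.

**Assumption 2.** The matrix $\mathbf H\succeq0$ is such that $\bar\phi-\frac12\|\cdot\|_{\mathbf H}^2$ is convex on a closed convex set $W$ with nonempty interior. Unless stated otherwise, $W=\mathbb R^d$.

Every problem satisfies this with $\mathbf H=0$. For $s\in[0,1]$ define
$$v_i(s)=a_i^\top(\lambda\mathbf I+s\mathbf H)^{-1}a_i,\qquad v(s)=\max_iv_i(s),\qquad\tau_0=\frac1{\gamma\ln2}\int_0^1v(s)\,ds.$$
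When $\mathbf H$ is a multiple of $\mathbf C$, the $v_i(s)$ are rescaled ridge leverage scores (Alaoui & Mahoney, 2015).

**Theorem 3 (Complexity of SDNA).** *Let Assumption 2 hold, and define*
$$s_0=0,\qquad s_{j+1}=s_j+\frac1{n+v(s_j)/\gamma}.\tag{5}$$
*Then SDNA with the $\tau$-nice sampling has rate $s_\tau$. Moreover,*
$$ns_\tau+\frac1{\gamma\ln2}\int_0^{s_\tau}v(s)\,ds\ \ge\ \tau,\tag{6}$$
*and in particular $s_\tau\ge(\tau-\tau_0)/n$.*

For instance, let $\mathbf H=\mu\mathbf I$ with $\mu>0$, and put $\kappa=R^2/(\gamma\mu)$. Then (6) reads $ns_\tau+\kappa\log_2(1+\mu s_\tau/\lambda)\ge\tau$, so
$$s_\tau\ge\min\Big\{\frac\tau{2n},\ \frac\lambda\mu\big(2^{\tau/(2\kappa)}-1\big)\Big\}.\tag{7}$$
The rate grows exponentially in $\tau$ until it reaches the order $\tau/n$.

Importance sampling replaces the maximum over examples by an average.

**Theorem 4.** *Let Assumption 2 hold and let $\sigma\in(0,1)$. SDNA has rate $\sigma$ for every independent sampling with*
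$$p_i\ge\min\Big\{1,\ \sigma+\frac1{\gamma n}\int_0^\sigma v_i(s)\,ds\Big\},\qquad i\in[n].$$
*If $\mathbf H=\nu\mathbf C$ with $\nu>0$, the smallest such probabilities give*
$$\mathbb E|\hat S|\le n\sigma+\frac1\nu\ln\det\Big(\mathbf I+\frac{\nu\sigma}\lambda\mathbf C\Big).\tag{8}$$

Consider the squared hinge loss $\phi_i(y)=\frac1{2\gamma}(1-b_iy)_+^2$ with $b_i=\pm1$, which is not strongly convex. We may take $\mathbf H=\nu\mathbf C$ whenever $\sum_{i:\,b_ia_i^\top w<1}a_ia_i^\top\succeq\nu\mathbf A\mathbf A^\top$ for all $w$. This is a quantitative form of non-separability.

Lipschitz losses have no global curvature. For them it is enough to look near $w^*$, although the iterates may start anywhere.

**Theorem 5.** *Let each $\phi_i$ also be $B$-Lipschitz, and let Assumption 2 hold on $W=\{w:\|w-w^*\|_{\lambda\mathbf I+\mathbf H}\le\rho\}$ for some $\rho>0$. If*
$$\tau\ge\frac{64B^2v(1)(2+\ln n)}{\rho^2},$$
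*then SDNA with the $\tau$-nice sampling has rate $(\tau-\tau_0-1)/n$.*

Theorems 4 and 5 are proved in the appendices.

**Corollary 1 (Logistic regression).** *Let $\phi_i(y)=\ln(1+e^{-b_iy})$ with $b_i=\pm1$, and let $v_*=\max_ia_i^\top(\lambda\mathbf I+\nabla^2\bar\phi(w^*))^{-1}a_i$. SDNA with the $\tau$-nice sampling has rate $\tau/(2n)$ whenever*
$$\tau\ge\max\Big\{473\,v_*^2(2+\ln n),\ \ 2+2v_*\ln\frac{eR^2}{\lambda v_*}\Big\}.$$

*Proof.* Here $B=1$ and $\gamma=4$. Take $\mathbf H=\nabla^2\bar\phi(w^*)/e$ and $\rho^2=1/v(1)$. On $W$ we have $|a_i^\top(w-w^*)|\le1$. Since $|\phi_i'''|\le\phi_i''$, it follows that $\nabla^2\bar\phi\succeq\mathbf H$ on $W$.

Next, $v(s)\le e\min\{R^2/\lambda,\,v_*/s\}$ and $v_*\le R^2/\lambda$. Hence $64\,v(1)^2\le473\,v_*^2$ and
$$\tau_0\le\frac{e\,v_*}{4\ln2}\ln\frac{eR^2}{\lambda v_*}\le\frac\tau2-1.$$
Now apply Theorem 5. $\square$

If the unregularized logistic problem has a unique solution, then $v_*$ stays bounded as $\lambda\to0$. Finally, Section 2 gives a rate for all samplings.

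**Corollary 2.** *For every sampling, SDNA has rate $\sigma_\star(\mathbf K,\gamma\mathbf I)$. If $g=\frac12\|\cdot\|^2$, it has rate $\sigma_\star(\mathbf K,\mathbf K)\ge\pi_{d+1}$. Both statements also hold for Algorithm 3 of Qu et al.*

### 3.2 Complexity analysis

Fix $\alpha$ with $D(\alpha)$ finite. Put $\bar\alpha=\mathbf A\alpha/(\lambda n)$, $w_\alpha=\nabla g^*(\bar\alpha)$ and $\epsilon=D(\alpha^*)-D(\alpha)$. Define
$$r(w)=\lambda\big(g(w)+g^*(\bar\alpha)-\langle\bar\alpha,w\rangle\big),$$
$$\ell_i(w)=\phi_i(a_i^\top w)+\phi_i^*(-\alpha_i)+\alpha_ia_i^\top w,\qquad L=\frac1n\sum_i\ell_i.$$
These functions are nonnegative by the Fenchel–Young inequality. The function $r$ is $\lambda$-strongly convex and vanishes at $w_\alpha$, while $L$ differs from $\bar\phi$ by an affine function. Also,
$$r+L=P-D(\alpha),\qquad\min(r+L)=r(w^*)+L(w^*)=\epsilon.\tag{9}$$

We first express the progress of a step as the value of a subsampled primal problem.

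**Lemma 1.** *The step (3) from $\alpha$ with block $S$ increases $D$ by exactly $\min_w\{r(w)+\frac1n\sum_{i\in S}\ell_i(w)\}$.*

*Proof.* The function being minimized equals
$$\Big[\frac1n\sum_{i\in S}\phi_i(a_i^\top w)+\lambda g(w)-\frac1n\sum_{i\notin S}\alpha_ia_i^\top w\Big]+\lambda g^*(\bar\alpha)+\frac1n\sum_{i\in S}\phi_i^*(-\alpha_i).$$
By Fenchel duality, the minimum of the bracket is the maximum of $-\frac1n\sum_{i\in S}\phi_i^*(-\alpha_i')-\lambda g^*(\frac{\mathbf A\alpha'}{\lambda n})$ over all $\alpha'$ which agree with $\alpha$ outside $S$. Adding the two constant terms gives the maximum of $D(\alpha')-D(\alpha)$. $\square$

**Lemma 2.** *For all $w,u\in\mathbb R^d$ and $c>0$,*
$$\ell_i(w+u)+\frac{(a_i^\top u)^2}{2\gamma c}\ge\frac{\ell_i(w)}{1+c}.$$

*Proof.* We have $\ell_i(w)=\chi(a_i^\top w)$ with $\chi$ nonnegative and $1/\gamma$-smooth. The inequality $\chi(y-\gamma\chi'(y))\ge0$ implies $\chi'(y)^2\le2\chi(y)/\gamma$. Therefore
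$$\chi(y')\le\Big(\sqrt{\chi(y)}+\frac{|y'-y|}{\sqrt{2\gamma}}\Big)^2\le(1+c)\Big(\chi(y)+\frac{(y'-y)^2}{2\gamma c}\Big).$$
Take $y'=a_i^\top w$ and $y=a_i^\top(w+u)$. $\square$

**Lemma 3.** $P(w_\alpha)-D(\alpha)\le(1+\Lambda/\lambda)\,\epsilon$.

*Proof.* By (9), the left side is $L(w_\alpha)$. Average Lemma 2 over $i$, with $w=w_\alpha$, $u=w^*-w_\alpha$ and $c=\Lambda/\lambda$. This gives
$$\frac{L(w_\alpha)}{1+\Lambda/\lambda}\le L(w^*)+\frac\lambda2\|u\|^2\le L(w^*)+r(w^*)=\epsilon.\qquad\square$$

The sampled losses in Lemma 1 need not have any curvature. We therefore give every *unsampled* loss a weight $s\in[0,1]$, and trade this weight for sampled examples one at a time. Define
$$\Phi_s(S)=\min_{w\in W}\Big\{r(w)+\frac1n\sum_{i\in S}\ell_i(w)+\frac sn\sum_{i\notin S}\ell_i(w)\Big\},$$
and let $w_{s,S}$ be the minimizer. Using $w_{s,S}$ as a trial point shows that
$$\Phi_{s'}(S)\le\Phi_s(S)+\frac{s'-s}n\sum_{i\notin S}\ell_i(w_{s,S})\qquad\text{for all }s,s'\in[0,1].\tag{10}$$

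The next three lemmas hold for any $W$ as in Assumption 2. The only property of $r$ they use is $\lambda$-strong convexity. The first is a primal form of the one-coordinate estimate of Shalev-Shwartz & Zhang (2013), with $sL$ now counted as part of the regularizer.

**Lemma 4.** *For $i\notin S$ and $s\in[0,1]$,*
$$\Phi_s(S\cup\{i\})\ge\Phi_s(S)+\frac{1-s}{n+v_i(s)/\gamma}\,\ell_i(w_{s,S}).$$

*Proof.* The objective defining $\Phi_s(S)$ is $J=r+sL+\frac{1-s}n\sum_{l\in S}\ell_l$. On $W$ it is 1-strongly convex in the norm of $\mathbf N=\lambda\mathbf I+s\mathbf H$. For $w=w_{s,S}+u\in W$, the objective defining $\Phi_s(S\cup\{i\})$ therefore satisfies
$$J(w)+\frac{1-s}n\ell_i(w)\ge\Phi_s(S)+\frac{1-s}n\Big(\frac n2\|u\|_{\mathbf N}^2+\ell_i(w_{s,S}+u)\Big).$$
Since $(a_i^\top u)^2\le v_i(s)\|u\|_{\mathbf N}^2$, the claim follows from Lemma 2 with $c=v_i(s)/(\gamma n)$. If $a_i=0$, then $\ell_i$ is constant and the claim is immediate. $\square$

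**Lemma 5.** *If $\hat S$ is $\tau$-nice, then $\mathbb E[\Phi_0(\hat S)]\ge\min_W(r+s_\tau L)$.*

*Proof.* Let $\Delta_j=s_{j+1}-s_j\le1/n$ and $m_j=n-\tau+j$. Set $\omega_0=0$ and $\omega_j=ns_j/m_j$ for $1\le j\le\tau$. Since $ns_j\le j\le m_j\le n$, we have
$$s_j\le\omega_j\le1,\qquad m_j\omega_j=ns_j,\qquad\omega_\tau=s_\tau.$$
For $0\le j<\tau$ it follows that
$$m_{j+1}(\omega_{j+1}-\omega_j)=n\Delta_j-\omega_j\le(1-\omega_j)\,n\Delta_j.\tag{11}$$

Fix a set $S$ of size $\tau-j-1$. Its complement has $m_{j+1}$ elements; choose one of them, $i$, uniformly at random. Because $v_i(\omega_j)\le v(s_j)$, Lemma 4 gives
$$\mathbb E_i[\Phi_{\omega_j}(S\cup\{i\})]\ge\Phi_{\omega_j}(S)+\frac{(1-\omega_j)\Delta_j}{m_{j+1}}\sum_{i\notin S}\ell_i(w_{\omega_j,S})\overset{(10),(11)}{\ge}\Phi_{\omega_{j+1}}(S).$$
Write $\hat S_l$ for a uniformly random set of size $l$. Averaging over $S$ yields
$$\mathbb E[\Phi_{\omega_j}(\hat S_{\tau-j})]\ge\mathbb E[\Phi_{\omega_{j+1}}(\hat S_{\tau-j-1})].$$
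Chaining these inequalities for $j=0,\dots,\tau-1$ gives $\mathbb E[\Phi_0(\hat S)]\ge\Phi_{s_\tau}(\emptyset)$, which is the claim. $\square$

**Lemma 6.** *The sequence (5) satisfies (6).*

*Proof.* Let $\mathbf N=\lambda\mathbf I+s_j\mathbf H$ and $c=v(s_j)/\gamma$. Smoothness of the losses gives $\mathbf H\preceq\mathbf C$. Since $a_ia_i^\top\preceq v(s_j)\mathbf N$ for every $i$, we also have $\mathbf C\preceq c\mathbf N$. Thus $\mathbf N+y\mathbf H\preceq(1+cy)\mathbf N$ for $y\ge0$, and so $v(s_j+y)/\gamma\ge c/(1+cy)$.

By (5), $c\Delta_j=1-n\Delta_j\in[0,1]$. Hence
$$\frac1\gamma\int_{s_j}^{s_{j+1}}v(s)\,ds\ge\ln(1+c\Delta_j)\ge(1-n\Delta_j)\ln2.$$
Sum over $j<\tau$. $\square$

*Proof of Theorem 3.* Take $W=\mathbb R^d$ and $\alpha=\alpha^k$. By Lemmas 1 and 5, the inequality $r\ge0$, and (9),
$$\mathbb E[D(\alpha^{k+1})-D(\alpha^k)\mid\alpha^k]\ge\min(r+s_\tau L)\ge s_\tau\min(r+L)=s_\tau\epsilon.$$
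Iterating gives the bound on the dual error, and Lemma 3 turns it into (4). Lemma 6 gives (6). $\square$

*Proof of Corollary 2.* Write $-nD=f+\sum_i\psi_i$ with $\psi_i(y)=\phi_i^*(-y)-\gamma y^2/2$. Assumption 1 holds with $\mathbf M=\mathbf K$ and $\mathbf G=\gamma\mathbf I$, and with $\mathbf G=\mathbf K$ if $g=\frac12\|\cdot\|^2$. Step (1) is then Algorithm 3 of Qu et al., and step (3) gains at least as much from any point. Apply Theorems 1 and 2 and Lemma 3. $\square$

### 3.3 New rate vs old rate

Theorem 4 of Qu et al. is the bound (4) with the rate
$$\sigma^{old}=\frac\tau n\Big(1+\frac{\lambda_{\max}(\mathbf E)}{\tau\gamma\lambda}\Big)^{-1},\qquad\mathbf E:=\mathbb E[(\mathbf A^\top\mathbf A)_{\hat S}],$$
and with $1/\theta$ in place of $1+\Lambda/\lambda$. Here the sampling is uniform with $\mathbb E|\hat S|=\tau$, and $\theta=\min_i\frac{p_i\lambda\gamma n}{\tilde v_i+\lambda\gamma n}$ for a vector $\tilde v$ with $\mathbf E\preceq\mathbf D(p\circ\tilde v)$.

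The number $\sigma^{old}$ is $\sigma_1^{prox}$ for the pair $(\mathbf K,\gamma\mathbf I)$. By Proposition 1, the rates in Corollary 2 are therefore at least $\sigma^{old}$ throughout the range of the earlier theorem. For Theorem 3 the comparison is explicit.

**Proposition 2.** *For every sampling, $1+\Lambda/\lambda\le1/\theta$. For $\tau$-nice samplings, $s_\tau/\tau$ is nondecreasing in $\tau$, and*
$$\sigma^{old}\le\min\{\tau s_1,\ \lambda/\Lambda\},\qquad\tau s_1\le s_\tau.$$
*If $\mathbf H\succ0$, then $s_\tau/\tau$ is strictly increasing.*

*Proof.* Jensen's inequality gives $\mathbf E\succeq\mathbf D(p)\mathbf A^\top\mathbf A\mathbf D(p)$. Hence $\max_i\tilde v_i/p_i\ge\gamma n\Lambda$, which is enough for the first claim. For $\tau$-nice samplings it also gives $\lambda_{\max}(\mathbf E)\ge\eta^2\gamma n\Lambda$, so $\sigma^{old}\le\lambda/\Lambda$. The diagonal of $\mathbf E$ shows that $\lambda_{\max}(\mathbf E)\ge\eta R^2$, so $\sigma^{old}\le\tau/(n+R^2/(\lambda\gamma))=\tau s_1$. Finally, the increments in (5) are nondecreasing, and they increase strictly if $\mathbf H\succ0$. $\square$

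Thus **the guaranteed rate per example read never deteriorates as the minibatch grows**. For $\tau\ge2\tau_0$, we have $s_\tau/\sigma^{old}\ge\frac12\big(1+\frac{R^2}{\lambda\gamma n}\big)$.

**Other known rates.** For the L2 regularizer one may also use $\sigma_1^{prox}$ with $\mathbf G=\mathbf K$. The same matrix ratio governs the bound of Doikov & Richtárik (2018). Suppose that $d<n$, $\tau\le n/2$ and $\|a_i\|=R$ for all $i$. Then $\lambda_{\min}(\mathbf K)=\gamma$ and $\mathbb E[\mathbf K_{\hat S}]\succeq\frac\eta2\big(\gamma+\frac{R^2}{\lambda n}\big)\mathbf I$, so this rate is at most $2\tau s_1$. It is still $O(\lambda)$.

For quadratic problems with $d<n$, Lemma 2 and Theorem 2 of Mutný et al. (2020), applied to $\mathbf K$, show that determinantal sampling attains rate $\sigma$ with expected block size
$$n\sigma+(1-\sigma)\sum_j\frac{x_j}{1+x_j},$$
where the $x_j$ are the eigenvalues of $\sigma\mathbf C/\lambda$. Our bound (8) has $\nu^{-1}\ln(1+\nu x_j)$ in place of $(1-\sigma)x_j/(1+x_j)$. It is weaker by a logarithm on quadratics, but it covers non-quadratic losses and uses independent sampling.

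For example, suppose the $j$th eigenvalue of $\mathbf C$ is at most $j^{-\beta}$ with $\beta>1$. The log-determinant in (8) is then $O_\beta((\nu\sigma/\lambda)^{1/\beta})$. So blocks of expected size $\tau$ achieve the rate $\Omega_\beta(\min\{\tau/n,\ \nu^{\beta-1}\lambda\tau^\beta\})$.

**The threshold is necessary, up to logarithms.** Take $\phi_i''\equiv1/\gamma$, the L2 regularizer and $d<n$. Suppose that all $\tau\times\tau$ principal submatrices of $\mathbf A^\top\mathbf A$ have eigenvalues at least $\delta R^2$. Testing $\sigma_1$ on a vector in $\ker\mathbf A$ gives
$$\sigma_1\le\frac{\eta\gamma}{\gamma+\delta R^2/(\lambda n)}\le\frac{\tau s_1}\delta,$$
so the speedup is only linear. For a standard Gaussian $\mathbf A$ with $n\ge4d$ and $d\gg\ln n$, this situation occurs with high probability, with constant $\delta$, for $\tau$ up to order $d/\ln n$ (Baraniuk et al., 2008). For such data $\kappa=\Theta(d)$ in (7). We do not claim that the logarithm in $\tau_0$ is necessary.

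**The exact step is necessary for general $g$.** Let $d=1$, $a_i=1$, $\phi_i(y)=y^2/(2\gamma)$ and $g(w)=\frac12w^2+|w|/\lambda$. Run Algorithm 3 of Qu et al. from $\alpha^0=\mathbf 1$ with the $\tau$-nice sampling. Monotonicity of $D$ keeps $\|\alpha^k\|\le\sqrt n$, so $w^k=0$ and the step is $-\gamma(\mathbf K_{S_k})^{-1}\alpha^k$. This gives $\mathbb E[\mathbf 1^\top\alpha^k]=(1-\sigma^{old})^kn$. The expected dual error is therefore at least $(1-\sigma^{old})^{2k}$ times its initial value, although $\mathbf H=\mathbf C$.

## References

- Alaoui, A. and Mahoney, M. W. Fast randomized kernel ridge regression with statistical guarantees. *NIPS*, 2015.
- Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.
- Boucheron, S., Lugosi, G. and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
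- Dereziński, M. Stochastic variance-reduced Newton: accelerating finite-sum minimization with large batches. arXiv:2206.02702, 2022.
- Dereziński, M. and Rebrova, E. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Math. Data Sci.*, 2024.
- Doikov, N. and Richtárik, P. Randomized block cubic Newton method. arXiv:1802.04084, 2018.
- Gower, R. M., Kovalev, D., Lieder, F. and Richtárik, P. RSN: randomized subspace Newton. *NeurIPS*, 2019.
- Hanzely, F., Doikov, N., Richtárik, P. and Nesterov, Yu. Stochastic subspace cubic Newton method. arXiv:2002.09526, 2020.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Jiang, B., Park, J. and Xu, J. Randomized subspace correction methods for convex optimization. arXiv:2507.01415, 2025.
- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.
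- Marteau-Ferey, U., Bach, F. and Rudi, A. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*, 2019.
- Mutný, M., Dereziński, M. and Krause, A. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020. arXiv:1910.11561.
- Necoara, I. and Patrascu, A. A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. *Comput. Optim. Appl.*, 2014.
- Qu, Z., Richtárik, P., Takáč, M. and Fercoq, O. SDNA: stochastic dual Newton ascent for empirical risk minimization. arXiv:1502.02268, 2015. Theorem and algorithm numbers refer to this version.
- Ramesh, A. V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J. W. and She, J. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.
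- Rodomanov, A. and Kropotov, D. A randomized coordinate descent method with volume sampling. *SIAM J. Optim.*, 2020.
- Shalev-Shwartz, S. and Zhang, T. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.
- Shalev-Shwartz, S. and Zhang, T. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Math. Program.*, 2016.
- Wang, J. and Xiao, L. Exploiting strong convexity from data with primal-dual first-order algorithms. arXiv:1703.02624, 2017.

## APPENDIX: Proof of Theorem 4

We run the argument of Lemma 5 in continuous time, with $W=\mathbb R^d$. For $s\in[0,\sigma]$ let
$$q_i(s)=\frac{1+v_i(s)/(\gamma n)}{1-s},\qquad p_i(s)=1-\exp\Big(-\int_s^\sigma q_i(y)\,dy\Big).$$
Let $T_s$ be the independent sampling with probabilities $p_i(s)$, and put $U(s)=\mathbb E[\Phi_s(T_s)]$.

For fixed $S$, the function $s\mapsto\Phi_s(S)$ is concave and nondecreasing. By (10), it has the finite supergradient $\frac1n\sum_{i\notin S}\ell_i(w_{s,S})$ at every $s$, including $s=0$. It is therefore Lipschitz, and this supergradient is its derivative almost everywhere. Hence $U$ is Lipschitz as well.

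Since $p_i'(s)=-q_i(s)(1-p_i(s))$, for almost every $s$ we have
$$U'(s)=\mathbb E\sum_{i\notin T_s}\Big[\frac1n\ell_i(w_{s,T_s})-q_i(s)\big(\Phi_s(T_s\cup\{i\})-\Phi_s(T_s)\big)\Big].$$
Every summand is nonpositive by Lemma 4. As $T_\sigma=\emptyset$,
$$\mathbb E[\Phi_0(T_0)]=U(0)\ge U(\sigma)=\min(r+\sigma L)\ge\sigma\epsilon.$$

Let $I_i=\frac1{\gamma n}\int_0^\sigma v_i(s)\,ds$. Then $\int_0^\sigma q_i\le-\ln(1-\sigma)+I_i/(1-\sigma)$, so
$$p_i(0)\le1-(1-\sigma)e^{-I_i/(1-\sigma)}\le\min\{1,\sigma+I_i\}\le p_i.$$
We can thus couple the two samplings so that $T_0\subseteq\hat S$. The function $\Phi_0$ is monotone under inclusion, so $\mathbb E[\Phi_0(\hat S)]\ge\sigma\epsilon$. Lemmas 1 and 3 now give the rate $\sigma$. An empty block simply leaves the iterate unchanged.

Finally, if $\mathbf H=\nu\mathbf C$, then
$$\sum_iI_i=\int_0^\sigma\operatorname{tr}\big[\mathbf C(\lambda\mathbf I+s\nu\mathbf C)^{-1}\big]ds=\frac1\nu\ln\det\Big(\mathbf I+\frac{\nu\sigma}\lambda\mathbf C\Big),$$
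which proves (8). $\square$

## APPENDIX: Proof of Theorem 5

Fix $\alpha$ as in Section 3.2 and let
$$\hat P=r+\frac1\tau\sum_{i\in\hat S}\ell_i.$$
By Lemma 1 and $r\ge0$, one step increases $D$ by at least $\eta\min_{\mathbb R^d}\hat P\ge0$. We first bound the minimum of $\hat P$ over $W$, and then show that it is usually the global minimum.

**The minimum over $W$.** Apply Lemmas 5 and 6 with $\eta r$ in place of $r$ and $\eta\lambda$ in place of $\lambda$. Let $\tilde s_j$ be the resulting sequence (5). The function $v(s)$ becomes $v(s/\eta)/\eta$, and $\tilde s_\tau\le\eta$. A change of variables in (6) therefore gives $\tilde s_\tau\ge(\tau-\tau_0)/n$. Hence
$$\mathbb E\big[\eta\min_W\hat P\big]\ge\min_W(\eta r+\tilde s_\tau L)\ge\tilde s_\tau\epsilon\ge\frac{\tau-\tau_0}n\,\epsilon.\tag{12}$$
Evaluating at $w^*$ also gives, for every outcome of $\hat S$,
$$\eta\min_W\hat P\le r(w^*)+L(w^*)=\epsilon.\tag{13}$$

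**Localization.** Since $\phi_i^*(-\alpha_i)$ is finite, we have $|\alpha_i|\le B$. So $\ell_i$ is a $2B$-Lipschitz function of $a_i^\top w$. On $W$ this gives
$$|\ell_i(w)-\ell_i(w^*)|\le\zeta:=2B\rho\sqrt{v(1)}.$$
For $y\in\mathbb R^n$ define the convex function
$$Z(y)=\max_{w\in W}\sum_i\Big(\frac1n-\frac{y_i}\tau\Big)\big(\ell_i(w)-\ell_i(w^*)\big).$$

Let $i_1,\dots,i_\tau$ be independent uniform indices, and let $Y\in\mathbb R^n$ count their multiplicities. We use symmetrization, the contraction inequality and the bounded differences inequality (Boucheron et al., 2013, Chapters 6 and 11). With independent random signs $\varepsilon_j$, the first two give
$$\mathbb E[Z(Y)]\le4B\rho\ \mathbb E\Big\|\frac1\tau\sum_j\varepsilon_ja_{i_j}\Big\|_{(\lambda\mathbf I+\mathbf H)^{-1}}\le\frac{2\zeta}{\sqrt\tau}.$$
Changing one index changes $Z(Y)$ by at most $2\zeta/\tau$. The bounded differences inequality then gives, for $x\ge0$,
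$$\mathbb E\big[e^{xZ(Y)}\big]\le\exp\Big(\frac{2x\zeta}{\sqrt\tau}+\frac{x^2\zeta^2}{2\tau}\Big).$$

The same bound holds for $Z(\mathbf 1_{\hat S})$, by an argument of Hoeffding (1963). Indeed, complete $\{i_1,\dots,i_\tau\}$ uniformly at random to a set $\hat S$ of size $\tau$. By symmetry, $\hat S$ is $\tau$-nice and $\mathbb E[Y\mid\hat S]=\mathbf 1_{\hat S}$, so Jensen's inequality applies to the convex function $e^{xZ}$.

By the Chernoff bound and the assumption on $\tau$, with probability at least $1-1/n$,
$$Z(\mathbf 1_{\hat S})<\frac{\zeta\,(2+\sqrt{2\ln n})}{\sqrt\tau}\le\frac{\rho^2}2.$$
On the boundary of $W$, strong convexity gives $P(w)-P(w^*)\ge\rho^2/2$. On the event above, every boundary point $w$ therefore satisfies
$$\hat P(w)-\hat P(w^*)\ge P(w)-P(w^*)-Z(\mathbf 1_{\hat S})>0.$$
By convexity, $\hat P>\hat P(w^*)$ outside $W$ as well, and so $\min_{\mathbb R^d}\hat P=\min_W\hat P$.

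**Conclusion.** By (13), the complementary event contributes at most $\epsilon/n$ to the left side of (12). The expected increase of $D$ in one step is thus at least $(\tau-\tau_0-1)\epsilon/n$. This holds for every $\alpha$ with $D(\alpha)$ finite. Iterating and applying Lemma 3 completes the proof. $\square$
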